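# A Short Proof for the Symbolic Case-Split Algorithm for Word Constraints with Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Havlena, Lengál, and Turrini showed that the case splits of the Nielsen transformation can be performed by transducers on regular sets of word equations. This yields a sound and complete semi-algorithm for Boolean combinations of word equations, length constraints, and regular constraints. It terminates on quadratic systems with regular constraints and no length constraints. We give a short proof of this result. If a system is written as plain text and common prefixes are cancelled one symbol at a time, then every Nielsen rule is a three-state transducer, however often the variables occur. One argument then covers all the classes of constraints. With one further lemma, it also covers the original two-track algorithm, after a small correction to its model extraction.

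## 1. Introduction

String solvers used in program analysis commonly treat a word equation by a *case split* on its first symbols. In a solution of $xu=yv$, one of the variables $x,y$ is empty, or the value of one is a prefix of the value of the other. The Nielsen transformation accordingly substitutes $x\mapsto\varepsilon$, $y\mapsto\varepsilon$, $x\mapsto yx$, or $y\mapsto xy$, and cancels equal first symbols.

Chen et al. (2020, 2023) explore all these branches together by *regular model checking* (RMC). Each level of the proof graph is a regular language, and a transducer that does not depend on the particular equations computes the next level. Their main result, collected in Table 1 of the 2023 paper, is that this can be done so that

- the procedure is sound and complete for Boolean combinations of word equations, also with length or regular constraints, and
- it terminates for quadratic systems without length constraints, also with regular constraints.

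Much of their proof deals with the encoding. They place the two sides of an equation on parallel tracks. A substitution shifts one track against the other, so a transducer can handle only boundedly many occurrences of a variable. They therefore construct a family of transducers in monadic second-order logic, saturate languages with respect to padding, convert systems to cubic form, and raise the bound in each iteration to obtain completeness.

They also consider writing the two sides one after the other (Chen et al., 2023, Section 3.3). They note that substitutions are then rational, but reject this encoding because removing the longest common prefix is not. Our observation is that *no step needs to remove the longest common prefix*. A split has to cancel only one symbol, and further cancellations can be left to later iterations. For instance, the case $x\mapsto yx$ is

$$x\,u = y\,v \quad\longrightarrow\quad x\,\rho(u)=\rho(v),$$

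where $\rho$ is the morphism $x\mapsto yx$. A transducer performs it by checking two symbols and applying $\rho$ to all the others. None of the four constructions above is then needed.

Section 2 gives the preliminaries, including a proof of the required properties of the Nielsen transformation. Section 3 encodes systems of equations, and Section 4 adds length and regular constraints. Section 5 proves the main theorem. Section 6 derives the same guarantees for the two-track encoding with longest-prefix cancellation. The only results used without proof are standard facts about automata.

## 2. Preliminaries

### 2.1. Automata and Transducers

A *transducer* is a finite automaton whose transitions are labelled by pairs of words. The relations accepted by transducers are called *rational*. Relations are concatenated componentwise. For $\mathbf n\in\mathbb N^d$, let $\mathrm{bin}(\mathbf n)$ be the shortest word over $\{0,1\}^d$ whose tracks spell the entries of $\mathbf n$ in binary, least significant bit first.

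**Proposition 1.** *The following statements hold effectively.*

1. *(Berstel, 1979) Finite relations and identity relations on regular languages are rational. Rational relations are closed under union, concatenation, iteration, composition, and inverse, and they map regular languages to regular languages.*
2. *(Büchi, 1960) Under $\mathrm{bin}$, a Presburger-definable subset of $\mathbb N^d$ becomes a regular language, and a Presburger-definable subset of $\mathbb N^d\times\mathbb N^d$ becomes a rational relation.*
3. *(Parikh, 1966) The set of lengths of the words of a regular language is Presburger-definable.*

### 2.2. String Constraints

Let $\Sigma$ be a finite alphabet of *constants*, $\mathbb X$ a disjoint finite set of *variables*, and $\Sigma_{\mathbb X}=\Sigma\cup\mathbb X$. An *assignment* is a morphism $I\colon\Sigma_{\mathbb X}^*\to\Sigma^*$ that fixes the constants. We put $\|I\|=\sum_{x\in\mathbb X}|I(x)|$, and write $I\rho$ for $I\circ\rho$.

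A *string constraint* is a Boolean combination of

- *word equations* $u=v$ with $u,v\in\Sigma_{\mathbb X}^*$,
- *length constraints*, which are Presburger formulae in the lengths $|x|$, and
- *regular constraints* $x\in\mathcal L(\mathcal A)$ for finite automata $\mathcal A$.

Models are defined as usual. A *system* $E$ is a nonempty list of equations, read as a conjunction, and $|E|$ is the total length of their sides. A system is *quadratic* if no variable occurs in it more than twice. It is *trivial* if all its equations are $\varepsilon=\varepsilon$. Otherwise, its first equation different from $\varepsilon=\varepsilon$ is called *active*.

A procedure is *sound* if every assignment it returns is a model of the input. It is *complete* if it returns a model for every satisfiable input. It is *terminating* if it always stops, returning an assignment or *false*.

### 2.3. Nielsen Transformation

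A *rule* $r$ consists of words $p,q,p',q'$ and a substitution $\rho$. The rules are listed below, for $x\in\mathbb X$ and $\alpha\in\Sigma_{\mathbb X}$. Each also has a mirror image, in which $(p,p')$ and $(q,q')$ are exchanged.

| Rule | $p$ | $q$ | $p'$ | $q'$ | $\rho$ |
|---|---|---|---|---|---|
| trim | $\alpha$ | $\alpha$ | $\varepsilon$ | $\varepsilon$ | identity |
| erase | $x$ | $\varepsilon$ | $\varepsilon$ | $\varepsilon$ | $x\mapsto\varepsilon$ |
| split ($\alpha\ne x$) | $x$ | $\alpha$ | $x$ | $\varepsilon$ | $x\mapsto\alpha x$ |

We write $E\to_rE'$ if the active equation of $E$ has the form $pu=qv$, and $E'$ results from replacing it by $p'\rho(u)=q'\rho(v)$ and applying $\rho$ to the later equations. Put $\gamma=\varepsilon$ for erase and $\gamma=\alpha$ for the other rules. Then $\rho(p)=\gamma p'$ and $\rho(q)=\gamma q'$, so

$$E'\text{ is }\rho(E)\text{ with }\gamma\text{ cancelled from both sides of one equation.}\tag{1}$$

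**Lemma 2.**

(a) *If $E\to_rE'$, then for every assignment $J$ we have $J\models E'$ iff $J\rho\models E$.*

(b) *If $E$ is not trivial and $I\models E$, then there are a step $E\to_rE'$ and an assignment $J$ with $J\rho=I$ such that $(\|J\|,|E'|)$ is lexicographically smaller than $(\|I\|,|E|)$. Moreover, $J=I$ unless $r$ is a split.*

(c) *Let $E\to_rE'$. If each variable occurs at most $k$ times in $E$, then each occurs at most $2k$ times in $E'$. If $E$ is quadratic, then no symbol occurs more often in $E'$ than in $E$.*

*Proof.* Part (a) follows from (1).

For (b), let $u=v$ be the active equation. If both sides start with the same symbol, trim it. Otherwise, if a side starts with a variable $x$ with $I(x)=\varepsilon$, erase $x$. In both cases $I\rho=I$ and $|E'|<|E|$, so we take $J=I$.

In the remaining case $I(u)=I(v)\neq\varepsilon$, and the sides start with distinct symbols that have nonempty values. Name them $\alpha$ and $\beta$ so that $I(\alpha)$ is a prefix of $I(\beta)$. If $\beta$ is a constant, then $I(\alpha)=I(\beta)$ and $\alpha$ is a variable, and we exchange the names. Thus $\beta$ is a variable $x$ with $I(x)=I(\alpha)w$ for some $w$. Apply the split $x\mapsto\alpha x$, and let $J$ agree with $I$ except that $J(x)=w$. Then $J\rho=I$ and $\|J\|<\|I\|$.

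For (c), trim and erase only delete symbols. By (1), a split inserts one $\alpha$ for each occurrence of $x$ and then deletes two occurrences of $\alpha$. ∎

### 2.4. Regular Model Checking

An RMC instance consists of regular languages $\mathcal I$ and $\mathcal D$ of initial and destination words, and a rational relation $\mathcal T$ (Bouajjani et al., 2000). We use the same loop as Chen et al.

> **Algorithm 1.** Put $R_0:=\mathcal I$. For $i=0,1,2,\dots$:
> 1. if $R_i\subseteq\bigcup_{j<i}R_j$, return *false*;
> 2. if $R_i\cap\mathcal D\neq\emptyset$, extract an assignment (Section 5.2) and return it;
> 3. put $R_{i+1}:=\mathcal T(R_i)$.

By Proposition 1, every $R_i$ is effectively regular, so both tests are decidable.

## 3. Encoding a System of Word Equations

Take two new symbols $\doteq$ and $\#$, and encode $E=(u_1=v_1,\dots,u_m=v_m)$ as

$$\mathrm{enc}(E)=u_1{\doteq}v_1\#\cdots u_m{\doteq}v_m\#.$$

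Substitutions fix the new symbols. Let $H_\rho$ be the finite relation $\{(\beta,\rho(\beta))\mid\beta\in\Sigma_{\mathbb X}\}$, and let $K_\rho=H_\rho\cup\{({\doteq},{\doteq}),(\#,\#)\}$. For a rule $r$, define

$$T_r=({\doteq}\#,\ {\doteq}\#)^*\cdot(p,\ p')\cdot H_\rho^*\cdot({\doteq}q,\ {\doteq}q')\cdot K_\rho^*.\tag{2}$$

This is a transducer with three states, one for each star.

**Example 1.** The variable $x$ occurs three times in $xx=ax$. The transducers for splitting by $x\mapsto ax$, erasing $x$, and trimming $a$ give, in turn,

$$xx{\doteq}ax\#\ \longrightarrow\ xax{\doteq}ax\#\ \longrightarrow\ a{\doteq}a\#\ \longrightarrow\ {\doteq}\#.$$

Composing the substitutions gives the model $x\mapsto a$.

**Lemma 3.** *For every system $E$ and every rule $r$, we have $T_r(\mathrm{enc}(E))=\{\mathrm{enc}(E')\mid E\to_rE'\}$.*

*Proof.* By (2), the relation $T_r$ consists of the pairs

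$$\big(\,({\doteq}\#)^n\,pu\,{\doteq}\,qz,\ \ ({\doteq}\#)^n\,p'\rho(u)\,{\doteq}\,q'\rho(z)\,\big)$$

with $n\ge0$, $u\in\Sigma_{\mathbb X}^*$, and $z\in(\Sigma_{\mathbb X}\cup\{{\doteq},\#\})^*$. The word $\mathrm{enc}(E)$ has the form on the left iff the first $n$ equations are $\varepsilon=\varepsilon$ and the next one is $pu=qv$ for some $v$. Since $pq\ne\varepsilon$, that equation is the active one. The word on the right is then $\mathrm{enc}(E')$. ∎

## 4. Length and Regular Constraints

We attach a *label* to each system to record both kinds of constraints. Let $Q$ be the state set of the disjoint union of the automata under consideration. For $s,t\in Q$, let $L_{s,t}$ be the language of words leading from $s$ to $t$. Let $Y=\mathbb X$ if length constraints are present, and $Y=\emptyset$ otherwise.

A label is a pair $c=(S,\mathbf n)$, where $S$ is a set of atoms of the form $x\in L_{s,t}$ and $\mathbf n\in\mathbb N^Y$. It stands for the conjunction of $S$ with the atoms $|x|=n_x$ for $x\in Y$. For a constant $a$ we put $n_a=1$. The relation $c\to_rc'$ is defined as follows.

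- **Trim.** We have $c'=c$.
- **Erase $x$.** We have $c'=c$, provided that the value $\varepsilon$ satisfies all atoms of $c$ about $x$.
- **Split $x\mapsto\alpha x$.** If $x\in Y$, replace $n_x$ by $n_x-n_\alpha$, which must be nonnegative. For each atom $x\in L_{s,t}$, choose a state $s'$ with $L_{s,s'}$ and $L_{s',t}$ nonempty, and replace the atom by $\alpha\in L_{s,s'}$ and $x\in L_{s',t}$. If $\alpha$ is a constant, the atoms about $\alpha$ must be true, and they are dropped.

**Lemma 4.**

(a) *If $c\to_rc'$ and $J\models c'$, then $J\rho\models c$.*

(b) *If $J\rho\models c$, and $r$ is a split or $J\rho=J$, then $J\models c'$ for some $c'$ with $c\to_rc'$.*

*Proof.* For trim there is nothing to show. For the other rules, $J$ and $J\rho$ differ at most on $x$, and the atoms of $c$ about other variables are kept.

For erase, $J\rho(x)=\varepsilon$. So $J\rho$ satisfies the atoms about $x$ iff the proviso holds, which gives both claims.

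For split, $J\rho(x)=J(\alpha)J(x)$. This word lies in $L_{s,t}$ iff $J(\alpha)\in L_{s,s'}$ and $J(x)\in L_{s',t}$ for some $s'$. If lengths are recorded, then $|J(\alpha)|=n_\alpha$ under either hypothesis. So the word has length $n_x$ iff $|J(x)|=n_x-n_\alpha$. ∎

There are finitely many sets $S$, and we treat each as a letter $\langle S\rangle$. A label is encoded as $\mathrm{enc}(c)=\langle S\rangle\,\mathrm{bin}(\mathbf n)$, over an alphabet disjoint from the one used for systems. Put

$$U_r=\{(\mathrm{enc}(c),\mathrm{enc}(c'))\mid c\to_rc'\},$$

and let $C_{\mathrm{sat}}$ be the set of satisfiable labels.

For a conjunction $\psi$ of length and regular constraints, let $C_\psi$ consist of the following labels $(S,\mathbf n)$. The vector $\mathbf n$ satisfies the length constraints of $\psi$. The set $S$ is obtained by choosing, for each conjunct $x\in\mathcal L(\mathcal A)$, an atom $x\in L_{s,t}$ with $s$ initial and $t$ final in $\mathcal A$. Thus $\psi$ is equivalent to the disjunction of the labels in $C_\psi$.

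**Lemma 5.** *The relations $U_r$ are effectively rational, and the languages $\mathrm{enc}(C_\psi)$ and $\mathrm{enc}(C_{\mathrm{sat}})$ are effectively regular.*

*Proof.* By Proposition 1, it suffices to show that the conditions on the vectors are Presburger-definable once the first letters are fixed. For $U_r$ and $C_\psi$ this holds by definition. For $C_{\mathrm{sat}}$, let $L_x$ be the regular language of words satisfying all atoms of $S$ about $x$. The label $(S,\mathbf n)$ is satisfiable iff every $L_x$ is nonempty and, for $x\in Y$, contains a word of length $n_x$. Now apply Proposition 1(3). ∎

## 5. Solving String Constraints using RMC

### 5.1. Boolean Combinations

Given a string constraint $\Phi$, push the negations to the atoms. Length constraints and regular constraints are closed under negation. Following Abdulla et al. (2014), replace each $u\ne v$ by

$$\bigvee_{a\in\Sigma}(u=vax\ \lor\ uax=v)\ \lor\bigvee_{a,b\in\Sigma,\ a\ne b}(u=zax\ \land\ v=zby)$$

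with fresh variables $x,y,z$. Distributing conjunction over disjunction gives a *normal form*

$$\bigvee_h\,(E_h\land\psi_h),\tag{3}$$

where each $E_h$ is a system (possibly just $\varepsilon=\varepsilon$) and each $\psi_h$ is a conjunction of length and regular constraints. The models of $\Phi$ are the restrictions of the models of (3) to the original variables. Any other preprocessing with this property serves equally well. From now on, $\mathbb X$, $Q$, and $Y$ refer to (3).

### 5.2. The Symbolic Algorithm

The nodes of the *proof graph* are pairs $(E,c)$, read as $E\land c$ and identified with the words $\mathrm{enc}(E)\,\mathrm{enc}(c)$. There is an $r$-edge from $(E,c)$ to $(E',c')$ if $E\to_rE'$ and $c\to_rc'$. The *initial* nodes are the pairs $(E_h,c)$ with $c\in C_{\psi_h}$, so their disjunction is equivalent to (3). A node is *final* if its system is trivial and its label is satisfiable. We instantiate Algorithm 1 with

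$$\mathcal I=\bigcup_h\mathrm{enc}(E_h)\cdot\mathrm{enc}(C_{\psi_h}),\qquad \mathcal T=\bigcup_rT_r\cdot U_r,\qquad \mathcal D=({\doteq}\#)^+\cdot\mathrm{enc}(C_{\mathrm{sat}}).$$

By (2) and Lemma 5, this is an RMC instance. The relation $\mathcal T$ depends on $\Sigma$, $\mathbb X$, $Y$, and the automata, but not on the equations or on the iteration.

To extract an assignment, pick $w_i\in R_i\cap\mathcal D$. For $j=i,\dots,1$, find a rule $r_j$ and a word $w_{j-1}$ in the regular language $R_{j-1}\cap(T_{r_j}\cdot U_{r_j})^{-1}(w_j)$. These exist because $w_j\in\mathcal T(R_{j-1})$. Find a model $J$ of the satisfiable label of $w_i$, for instance by enumeration. Return $J\rho_i\cdots\rho_1$, where $\rho_j$ is the substitution of $r_j$.

**Theorem 6.** *For every Boolean combination $\Phi$ of word equations, length constraints, and regular constraints, Algorithm 1 instantiated with $(\mathcal I,\mathcal T,\mathcal D)$ is sound and complete. It terminates if there are no length constraints and all systems $E_h$ in (3) are quadratic.*

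*Proof.* The languages $\mathcal I$ and $\mathcal D$ consist of the initial and the final nodes. By Lemma 3, $T_r\cdot U_r$ maps each node to its $r$-successors. Hence

$$R_i\text{ is the set of nodes reached from initial nodes by paths of length }i.\tag{4}$$

*Soundness.* The assignment $J$ is a model of the final node $w_i$. By Lemmas 2(a) and 4(a), composing a model of $w_j$ with $\rho_j$ gives a model of $w_{j-1}$. So the returned assignment satisfies the initial node $w_0$, and therefore $\Phi$.

*Completeness.* We show by induction on $(\|I\|,|E|)$ that every node $(E,c)$ with a model $I$ reaches a final node. If $E$ is trivial, the node is final. Otherwise take $r$, $E'$, and $J$ from Lemma 2(b). By Lemmas 2(a) and 4(b), $J$ is a model of some successor $(E',c')$, and the induction hypothesis applies.

So if $\Phi$ is satisfiable, some $R_i$ meets $\mathcal D$. Moreover, the algorithm cannot return *false*. If it did so in iteration $i$, then by (4) the set $\bigcup_{j<i}R_j$ would contain the initial nodes and be closed under edges. It would thus contain a final node, which an earlier iteration would have detected.

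*Termination.* Edges preserve the number of equations. If the $E_h$ are quadratic, then by Lemma 2(c) all reachable systems are quadratic and have size at most $\max_h|E_h|$. If $Y=\emptyset$, there are finitely many labels. So finitely many nodes are reachable, and every iteration that passes the first test finds a new one. ∎

## 6. The Two-Track Encoding

We now treat the instantiation of Chen et al. Let $\mathrm{trim}(E)$ result from $E$ by cancelling the longest common prefix in every equation. In the *trimmed proof graph*, the initial systems are $\mathrm{trim}(E_h)$, and edges lead to $(\mathrm{trim}(E'),c')$ instead of $(E',c')$. The trim rule is then never applicable.

Let $u\otimes v$ be the word of columns obtained by writing $u$ above $v$ and filling up the shorter track with blanks $\Box$. A system is encoded as the sequence of *blocks*

$$\mathrm{enc}_2(E)=(u_1\otimes v_1)\,\#\cdots\#\,(u_m\otimes v_m).$$

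**Lemma 7.** *Given an erase or split rule $r$ and a number $k$, one can construct a rational relation $T_r^k$ such that*

$$T_r^k(\mathrm{enc}_2(E))=\{\mathrm{enc}_2(\mathrm{trim}(E'))\mid E\to_rE'\}$$

*for all systems $E$ in which each variable occurs at most $k$ times.*

*Proof.* We compose three transducers. The first copies its input if $r$ is applicable and rejects otherwise. This is determined by the first column of the first nonempty block.

The second applies $\rho$ to both tracks of each block, with $\rho(\Box)=\Box$. It writes a column as soon as both entries are available, and keeps the surplus of the longer track in its state. Each occurrence of the substituted variable changes the length of one track by one, so the surplus never exceeds $k$. At the end of the block, the surplus is written against blanks. Thus $u\otimes v$ becomes $\rho(u)\otimes\rho(v)$, possibly followed by columns $\binom{\Box}{\Box}$.

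The third deletes these blank columns and, in each block, the maximal initial run of columns with two equal entries. The result encodes $\mathrm{trim}(\rho(E))$, which is $\mathrm{trim}(E')$ by (1). ∎

Suppose that each variable occurs at most $k$ times in each $E_h$. Put $k_i=2$ if all $E_h$ are quadratic, and $k_i=2^ik$ otherwise. (The bounds that Chen et al. use for cubic systems correspond to $k=4$.) The two-track instantiation uses the following sets, and applies $\mathcal T_i$ in iteration $i$:

$$\mathcal I'=\bigcup_h\mathrm{enc}_2(\mathrm{trim}(E_h))\cdot\mathrm{enc}(C_{\psi_h}),\qquad \mathcal T_i=\bigcup_{r\text{ erase or split}}T_r^{k_i}\cdot U_r,\qquad \mathcal D'=\#^*\cdot\mathrm{enc}(C_{\mathrm{sat}}).$$

**Theorem 8.** *The two-track instantiation, with assignments extracted as in Section 5.2, is sound and complete for every string constraint. It terminates if there are no length constraints and all systems $E_h$ are quadratic.*

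*Proof.* Trimming preserves models and only deletes symbols, so Lemma 2 holds with $\mathrm{trim}(E')$ in place of $E'$. By part (c), no variable occurs more than $k_i$ times in a system reached in $i$ steps. Lemma 7 therefore gives (4) for the trimmed proof graph. The rest of the proof of Theorem 6 does not refer to the encoding, and applies unchanged. ∎

Three details complete the comparison with Chen et al. (2023).

*Padding.* Their words allow trailing padding in blocks and labels, have a delimiter before the label, and spell $S$ as a sorted list. The relation $P$ between our code of a node and all its codes in that format is rational, and distinct nodes have disjoint sets of codes. Using $P(\mathcal I')$, $P\circ\mathcal T_i\circ P^{-1}$, and $P(\mathcal D')$ replaces each $R_i$ by $P(R_i)$ and changes the outcome of no test.

*Model extraction.* Their extraction routine always starts from the assignment that maps all variables to $\varepsilon$. For word equations alone, this is a valid choice of $J$. With further constraints it has to be replaced by a model of the final label, as above. Otherwise the routine returns $x=y=\varepsilon$ for $x=y\land|x|=1$.

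*Cubic systems.* They also give a variant for which only soundness is claimed. It keeps systems cubic by renaming two occurrences of a variable $y$ to a fresh $y'$ and appending $y=y'$. Every model of the new system is a model of the old one, so the soundness argument above applies to this variant too.

**Discussion.** Table 1 lists the resulting guarantees. They include all entries of Table 1 of Chen et al. (2023), and they allow length and regular constraints to occur together.

| | Quadratic system | General system | Boolean combination |
|---|---|---|---|
| pure | SCT | SC | SC |
| regular | SCT | SC | SC |
| length, with or without regular | SC | SC | SC |

*Table 1: Guarantees given by each of Theorems 6 and 8 (S = sound, C = complete, T = terminating).*

The plain encoding needs just one transducer, but it spends an iteration on each trimmed symbol, and its automata share common parts of equations differently. We make no claim about which encoding is faster in practice.

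## 7. Related Work

The symbolic algorithm and the result proved here are due to Chen et al. (2020, 2023). We keep their loop, their rules, and their updates of length and regular constraints. They also observed that substitutions are rational on the plain encoding. What we add is that single-symbol cancellation makes this encoding work for all systems, together with a uniform correctness proof.

The transformation goes back to Nielsen (1917) and Levi (1944). The descent and counting arguments of Lemma 2 are classical; see Robson and Diekert (1999) and Diekert (2002). Lin and Majumdar (2021) present the transformation for quadratic equations with cancellation as a separate step, tracking lengths by counters and regular constraints by Boolean matrices. Chen et al. credit the splitting of regular constraints at intermediate states to Norn (Abdulla et al., 2015).

Writing equations as one word with separators, on which substitutions act as morphisms, is common in work on solution sets (e.g., Ciobanu et al., 2016). The buffer in Lemma 7 is the standard resynchronization of a transducer with bounded delay (Frougny and Sakarovitch, 1993). Small instances of it appear in the figures of Chen et al. (2023).

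Recent preprints show that word equations with length constraints are undecidable over two letters (Gambhir, 2026; Mansutti and Starchak, 2027, who also report an announcement by Li). By these results, which we do not use, no sound and complete procedure can terminate on all general systems with length constraints.
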